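# Demand Privacy in Hotplug Caching at Finite File Length: Nearly Tight Bounds for Linear Function Demands and Large Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hotplug coded caching, a server with $N$ files fills the caches of $K$ users and later serves the $K'$ that are active. Ma and Tuninetti gave schemes in which each active user retrieves a linear combination of the files, privately against colluding users. These schemes use few subfiles, but they also broadcast $K'N$ query symbols, which are neglected by letting the file length $B$ grow. This paper fixes $B$ and counts every symbol. For large fields, $2\le K'\le N$, and memory at least $N-(N-1)/K'$, the optimal signal length is determined for every $B$, up to $4K'+1$ symbols and, for long files, a factor $1-1/N$. It follows a three-piece law with a square-root middle piece. The converse holds for arbitrary schemes and all memory sizes. The matching placement is nonlinear, and for large libraries linear placements can be worse by a factor approaching $4/3$.

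## I. Introduction

Coded caching, due to Maddah-Ali and Niesen [1], uses the contents of local caches to make one transmission useful to several users. Wan *et al.* [2] showed that the same gain is available for Scalar Linear Function Retrieval (SLFR), where a user requests a linear combination of the files. Yan and Tuninetti [3] made such requests private against colluding users by masking each demand with a key and broadcasting the masked *query*.

Ma and Tuninetti [4] studied private SLFR in the *hotplug* model, where only $K'$ of the $K$ users are active at delivery. For small and for large caches, they matched the privacy key scheme that knows the active set in advance. The model is developed further in [5]. Tuninetti [6] recently showed that, without privacy, the Yu–Maddah-Ali–Avestimehr tradeoff for $K'$ users is achievable for every $K$. Private single file retrieval with large caches and non-colluding users is treated in [7].

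A main advantage of the schemes in [4] is their low subpacketization. The large-cache scheme, for instance, splits a file into only $K'$ parts. However, its queries occupy $K'N$ symbols whatever the file length, so its stated load is approached only for long files. The converse bounds in [3]–[5] do not depend on $B$ and cannot tell whether this is avoidable. Finite-length results such as [8], [9] count subfiles within restricted classes of schemes.

**This paper bounds the load of private hotplug SLFR at each fixed file length, over all schemes.** Over large fields and for $N\ge K'$, the bounds nearly meet on the whole large-cache range of [4, Theorem 4]. For fixed $K'$ and large libraries, they also locate the file length at which coded gain begins, for every memory fraction in $(0,1)$. For two active users they give the whole limiting tradeoff when $B/N$ tends to a limit of at least $3$. The results do not change the known tradeoff for $B\to\infty$ with $N$ fixed.

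Several ingredients have earlier sources. The privacy keys are those of [3]. Decoding through independent missing subspaces extends [4, Theorem 4]. Caching a matrix after multiplying it by the inverse of one of its blocks appears in [10], for retrieval of matrix products. Lemma 1 uses Schofield's method for general quiver representations [11]. The converse starts from the rectangle property of communication complexity [12], and the bound for linear placements is in the spirit of Flanders' theorem [13].

Section II gives the model and Section III the results. Sections IV–VI prove the main theorems, Section VII gives an example, and Section VIII concludes. The remaining proofs are in the Appendix.

## II. Problem Formulation and Known Results

### A. Notation Convention

We write $[k]=\{1,\dots,k\}$ and $Z_{\mathcal S}=(Z_j:j\in\mathcal S)$. Vectors are rows. A *symbol* is an element of $\mathbb F_q$. Throughout, $N\ge2$ and $2\le K'\le K$.

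### B. Problem Formulation

The model is that of [4]. The library is a uniformly random matrix $F\in\mathbb F_q^{N\times B}$, with one file per row. User $j\in[K]$ has independent local randomness $\tau_j$ and a cache $Z_j\in\mathbb F_q^{MB}$, which is a function of $(F,\tau_j)$.

A set $\mathcal I$ of $K'$ users becomes active. User $j\in\mathcal I$ requests $d_jF$, where the demands $d_j\in\mathbb F_q^N$ are independent and uniform. The server sends $X\in\mathbb F_q^{RB}$, a function of $(\mathcal I,d_{\mathcal I},F,\tau_{[K]})$. For every $\mathcal I$ we require

$$H(d_jF\mid X,d_j,Z_j)=0,\qquad j\in\mathcal I, \tag{1}$$

$$I(d_{\mathcal I\setminus\mathcal B};X,d_{\mathcal B},Z_{\mathcal B}\mid F)=0,\qquad \emptyset\ne\mathcal B\subseteq\mathcal I. \tag{2}$$

By (1), a user knows only its own demand, and any key that it needs must fit in its cache.

Let $R_B^\star(M)$ be the limit superior, as $q\to\infty$, of the least load $R$ at file length $B$. The quantities $MB$ and $RB$ are integers. We use the abbreviations

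$$n=N-1,\qquad m=(N-M)B,\qquad x=RB.$$

We call $m$ the *deficit* and $x$ the *signal length*. A scheme for one deficit also serves every smaller deficit.

### C. Baseline Schemes

*Privacy keys.* The scheme of [4, Theorem 4] approaches $R=(N-M)/n$ for $M\ge N-n/K'$ as $B\to\infty$. At finite $B$ its queries add $K'N/B$ to the load.

*Unicast.* Fix an integer $0\le u\le B$ and distinct $\alpha_1,\dots,\alpha_K\in\mathbb F_q$. Let $U$ be the first $u$ columns of $F$. User $j$ stores the other columns and a uniform pad $p_j\in\mathbb F_q^u$. The server sends the vector polynomial of degree less than $K'$ that equals $d_jU+p_j$ at $\alpha_j$ for each $j\in\mathcal I$. This satisfies (1) and (2), with

$$(m,x)=(nu,\;K'u). \tag{3}$$

## III. Main Results

**Theorem 1 (New Scheme).** Let $u\in[B]$ and $b\ge0$ be integers, and put $r=\min(u,N)$ and $w=B-u$. Suppose that

$$\text{(i) } K'b\le w,\qquad\text{or}\qquad \text{(ii) } K'rb\le Nw\ \text{ and }\ \frac rN+\frac bw\le1. \tag{4}$$

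Then, for all sufficiently large $q$, there is a scheme satisfying (1) and (2) with

$$m=nu+(r-1)b-1,\qquad x=K'u+b+1. \tag{5}$$

**Theorem 2 (Converse).** For every $q$, $B$ and $M$, every scheme satisfying (1) and (2) obeys

$$m\le\max_{0\le\rho\le\min(n,\,x/K')}\big\{n\rho+(\rho+1)(x-K'\rho)\big\}+\frac{x+6N+9+\log_2(NK')}{\log_2q}, \tag{6}$$

where $\rho$ is real. For $x=BR_B^\star(M)$, the bound holds without the last term.

To compare the two theorems, define

$$\Phi(m)=\min\{K'\rho+b:\ 0\le\rho\le n,\ b\ge0,\ \rho(n+b)\ge m\}, \tag{7}$$

with $\rho$ and $b$ real. Minimizing the convex function $K'\rho+\max(0,m/\rho-n)$ gives

$$\Phi(m)=\begin{cases}K'm/n,& m\le n^2/K',\\[2pt] 2\sqrt{K'm}-n,& n^2/K'\le m\le K'n^2,\\[2pt] m/n+(K'-1)n,& m\ge K'n^2.\end{cases} \tag{8}$$

The minimizers $(\rho^*,b^*)$ are, respectively, $(m/n,0)$, $(\sqrt{m/K'},\sqrt{K'm}-n)$ and $(n,m/n-n)$.

**Theorem 3 (Optimal Load for Large Caches).** Let $N\ge K'$ and $M\ge N-(N-1)/K'$. For every $B$ and every $K\ge K'$,

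$$\vartheta\,\big(\Phi(m)-K'\big)\ \le\ BR_B^\star(M)\ \le\ \Phi(m)+3K'+1,$$

where $\vartheta=1$ if $m\le K'n^2$ and $\vartheta=1-1/N$ otherwise. The lower bound holds for all $M$ and all $N\ge2$.

**Remark 1.** Consider the corner point $M=N-n/K'$ of [4, Theorem 4], whose limiting load is $1/K'$. Fix $K'$ and let $N\to\infty$ with $B/N\to\beta>0$. Theorem 3 gives

$$R_B^\star(M)\to\begin{cases}1,&\beta\le1,\\ 2/\sqrt\beta-1/\beta,&1\le\beta\le K'^2,\\ 1/K'+(K'-1)/\beta,&\beta\ge K'^2.\end{cases}$$

Thus every scheme needs files of order $K'^2N$ symbols to come within a constant factor of $1/K'$. On the other hand, at $\beta=K'$ both baseline schemes have load at least $1$, while the optimum is below $2/\sqrt{K'}$. $\square$

The next two statements cover smaller caches as well.

**Corollary 1 (Onset of Coded Gain).**

(a) If $m=nu$ for some $u\in[B]$ with $K'(u+1)\le n$, then unicast is exactly optimal: $R_B^\star(M)=K'u/B$.

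(b) Fix $K'$, and let $N\to\infty$ with $B/N\to\beta>0$ and $M/N\to\mu\in(0,1)$. If $K'\beta(1-\mu)\le1$, then $R_B^\star(M)$ tends to the unicast load $K'(1-\mu)$. Otherwise its limit superior is strictly smaller.

**Corollary 2 (Two Active Users).** In the limit of Corollary 1(b), with $K'=2$ and $\beta\ge3$,

$$R_B^\star(M)-\max\{\Phi(m)/B,\ 2-3\mu\}\to0.$$

Call a placement *linear* if each cache is an affine function of $F$ for every value of the local randomness. All placements in [4] are linear.

**Theorem 4 (Linear Placements).** For every $q$, a scheme with linear placement and arbitrary delivery satisfies

$$x\ge\min\Big\{\frac{K'm}{N},\ 2\sqrt{(K'-1)m}\Big\}-K'\Big(\sqrt{2x+2\log_q(2K')}+\log_q(2N+2)\Big).$$

**Remark 2.** Fix $K'$, take $B\ge4N$ and $m=\lfloor4(K'-1)N^2/K'^2\rfloor$, and let $N\to\infty$. Put $z=\sqrt{1-1/K'}$. Linear placements need at least $(4z^2-o(1))N$ symbols, whereas the optimum is $(4z-1+o(1))N$. The ratio exceeds $1$ for every $K'\ge2$ and tends to $4/3$ as $K'$ grows. $\square$

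## IV. Proof of Theorem 1

The scheme has two ideas. The first $u$ symbols of each requested combination also serve as its query, so the query is useful data. The part that a user misses is a product of a column space and a row space, and these products can be independent even when their factors overlap.

For $b=0$ the claim follows from (3), so assume $b\ge1$.

**Lemma 1.** Under (4), over any algebraically closed field $\mathbb K$, there are $r$-dimensional subspaces $\mathcal R_j\subseteq\mathbb K^N$ and $b$-dimensional subspaces $\mathcal J_j\subseteq\mathbb K^w$, $j\in[K']$, such that the sum of the spaces $\mathcal R_j\otimes\mathcal J_j$ is direct.

The proof is in Appendix A. We use the lemma to choose public matrices $P_j\in\mathbb F_q^{N\times r}$ and $H_j\in\mathbb F_q^{b\times w}$, $j\in[K]$, such that for every active set the map

$$(E_j)_{j\in\mathcal I}\mapsto\sum_{j\in\mathcal I}P_jE_jH_j,\qquad E_j\in\mathbb F_q^{r\times b}, \tag{9}$$

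is injective.

For each $\mathcal I$, Lemma 1 shows that some maximal minor of (9) is a nonzero polynomial in the entries of these matrices. Multiply these minors together with the determinants of the top $r\times r$ blocks of all $P_j$. The product is nonzero and its degree does not depend on $q$, so it has a non-root over $\mathbb F_q$ for large $q$. After a change of basis in each $P_j$, its top block is the identity.

*a) File Partition.* Write $F=[U\ V]$, where $U$ has $u$ columns. Let $D$ be the $N\times u$ matrix with ones on the main diagonal and zeros elsewhere. Choose $\lambda\in\mathbb F_q$, as a function of $F$, so that the leading $r\times r$ block of $U+\lambda D$ is invertible. This is possible when $q>r$.

Let $T$ be the $N\times N$ identity matrix with its first $r$ columns replaced by those of $U+\lambda D$. It is invertible. Put $G=T^{-1}V$. Then

$$d_jV=(d_jT)\,G, \tag{10}$$

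and $d_jT$ can be computed from $(d_j,d_jU,\lambda)$.

*b) Cache Placement.* For each $j$, fix a complement of the space $\{P_jEH_j:E\in\mathbb F_q^{r\times b}\}$ in $\mathbb F_q^{N\times w}$. Write

$$G=\hat G_j+P_jE_jH_j,$$

with $\hat G_j$ in that complement. Draw independent uniform keys $p_j\in\mathbb F_q^u$. A bar will denote the first $r$ entries of a vector. User $j$ stores

$$Z_j=(\hat G_j,\ \bar p_jE_j,\ p_j,\ \lambda).$$

This takes $(Nw-rb)+b+u+1$ symbols, which gives the deficit in (5).

*c) Delivery Phase.* Let $y_j=d_jTP_j$ if $u\le N$, and $y_j=d_j(U+\lambda D)$ if $u>N$. The top block of $P_j$ is the identity. Hence in both cases $\bar y_j=d_jTP_j$, and $y_j-d_jU$ depends only on $(d_j,\lambda)$. Put $c_j=y_j+p_j$.

Since (9) is injective, there are linear maps $\Gamma_i$, $i\in\mathcal I$, such that for $j\in\mathcal I$ the matrix $\Gamma_i(P_jEH_j)$ equals $E$ if $i=j$ and $0$ otherwise. The server sends

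$$X=(\mathcal I,\ c_{\mathcal I},\ W),\qquad W=\sum_{i\in\mathcal I}\bar c_i\,\Gamma_i(G)\in\mathbb F_q^b.$$

For $q\ge\binom K{K'}$ this takes $1+K'u+b$ symbols.

User $j$ obtains $y_j=c_j-p_j$, and from it $d_jU$ and $d_jT$. It then computes

$$W-\sum_{i\in\mathcal I}\bar c_i\,\Gamma_i(\hat G_j)-\bar p_jE_j=\bar y_jE_j.$$

By (10), it recovers $d_jV=(d_jT)\hat G_j+(\bar y_jE_j)H_j$.

*d) Proof of Privacy.* Given $F$, the signal is a function of $c_{\mathcal I}$, and $(Z_{\mathcal B},c_{\mathcal B})$ is a function of $(p_{\mathcal B},d_{\mathcal B})$. The remaining queries $c_{\mathcal I\setminus\mathcal B}$ are uniform and independent of $(F,d_{\mathcal I},p_{\mathcal B})$. This proves (2). $\blacksquare$

## V. Proof of Theorem 2

We show that a short signal and a cache allow one to guess the whole library with substantial probability. The bound follows because the probabilities of all guesses sum to at most one.

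Fix $\mathcal I$, write $\tau=\tau_{[K]}$, and put $\theta=\log_q2$. Apply (2) with $\mathcal B=\mathcal I\setminus\{j\}$ for each $j$. It follows that the law of $X$ given $(F,d_{\mathcal I})$ does not depend on $d_{\mathcal I}$. Write $\pi_f(\xi)=\Pr[X=\xi\mid F=f]$. For the rest of this section, draw the demands independently and uniformly from $\mathcal D=\mathbb F_q^N\setminus\{0\}$.

Let $\psi_j(\xi,z,d)$ be the decoder of user $j$, extended arbitrarily to all inputs. Define

$$\mathcal D_j(f,z,\xi)=\{d\in\mathcal D:\psi_j(\xi,z,d)=df\},\qquad \delta_j(f,z,\xi)=\frac{|\mathcal D_j(f,z,\xi)|}{|\mathcal D|}.$$

Put $\Delta_j=\delta_j(F,Z_j,X)>0$ and $\Delta=\max_{j\in\mathcal I}\Delta_j$. By (1), the event $X=\xi$ forces $d_i\in\mathcal D_i(F,Z_i,\xi)$ for every $i\in\mathcal I$. Therefore

$$\Pr[X=\xi\mid F,\tau]\le\prod_{i}\delta_i(F,Z_i,\xi),\qquad \Pr[X=\xi\mid F,\tau,d_j]\le\prod_{i\ne j}\delta_i(F,Z_i,\xi). \tag{11}$$

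Since $X$ and $d_j$ are independent given $F$, we also have

$$\Pr[Z_j=z,X=\xi\mid F=f]\le\Pr[X=\xi,\ d_j\in\mathcal D_j(f,z,\xi)\mid F=f]=\pi_f(\xi)\,\delta_j(f,z,\xi). \tag{12}$$

*a) Good Tuples.* Call $(j,f,z,\xi)$ *good* if $\delta=\delta_j(f,z,\xi)$ is positive and both of the following hold.

- **(G1)** $\pi_f(\xi)+q^{-x}\le32\,\delta^{K'}$.
- **(G2)** For at least three quarters of the $d\in\mathcal D$, at least $\frac12\delta^{1-K'}$ signals $\xi'$ satisfy $\psi_j(\xi',z,d)=df$.

We claim that, with probability at least $1/16$, the tuple $(j,F,Z_j,X)$ is good for a user $j$ with $\Delta_j=\Delta$.

The first bound in (11) gives

$$\mathbb E\Big[\frac{\pi_F(X)+q^{-x}}{\prod_i\Delta_i}\Big]\le2.$$

Since $\prod_i\Delta_i\le\Delta^{K'}$, Markov's inequality shows that (G1) fails with probability at most $1/16$.

For (G2), condition on $(F,\tau)$. Let $\gamma$ be the largest number with $\Pr[\Delta\ge\gamma]\ge1/8$, so that $\Pr[\Delta>\gamma]<1/8$. For each $j$, at least three quarters of the $d\in\mathcal D$ then satisfy

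$$\Pr[\Delta\le\gamma\mid d_j=d]\ge\tfrac12.$$

By the second bound in (11), each signal contributes at most $\gamma^{K'-1}$ to this probability. So at least $\frac12\gamma^{1-K'}$ signals contribute, and user $j$ decodes $dF$ from each of them. Thus (G2) holds whenever $\Delta\ge\gamma$, an event of probability at least $1/8$. This proves the claim.

Write $\delta=q^{-\sigma}$, where $\sigma$ depends on the tuple. By (12) and (G1), a good tuple has probability at most $32\,q^{-NB-(K'+1)\sigma}$. Hence

$$\sum_{\text{good}}q^{-(K'+1)\sigma}\ge2^{-9}q^{NB}. \tag{13}$$

*b) Guessing the Library.* Fix $(j,z,\xi)$ and run the following experiment.

1. Draw $k\in[N]$ and $e_1,\dots,e_N\in\mathcal D$ independently and uniformly.
2. For $i\le k$, set $v_i=\psi_j(\xi,z,e_i)$.
3. For $i>k$, set $v_i=\psi_j(\xi_i,z,e_i)$, with a fresh uniform signal $\xi_i$.
4. If the $e_i$ form a basis, output the matrix that maps each $e_i$ to $v_i$.

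Let $(j,f,z,\xi)$ be good, and put $b=x-K'\sigma$. With probability $1/N$, the drawn $k$ equals the number of $i\in\{0,\dots,N-1\}$ with $q^i-1\le\delta|\mathcal D|/2$. This number is at least $1$. If it is less than $N$, then

$$q^{k-N}\ge\frac{q^k-1}{q^N-1}>\frac\delta2.$$

So $\ell=N-k$ satisfies

$$0\le\ell\le\min(n,\ \sigma+\theta). \tag{14}$$

Say that draw $i$ succeeds if $e_i$ lies outside the span of its predecessors and $v_i=e_if$. Whatever the earlier draws, a draw $i\le k$ succeeds with probability at least $\delta/2$.

A proper subspace contains less than half of $\mathcal D$. So for $i>k$, with probability at least $1/4$, the vector $e_i$ is outside the span and has the property in (G2). Such a draw therefore succeeds with probability at least

$$\tfrac14\cdot\tfrac12\,\delta^{1-K'}q^{-x}=\tfrac18\,q^{-\sigma-b}.$$

The experiment thus outputs $f$ with probability at least $N^{-1}8^{-N}q^{-N\sigma-\ell b}$. Summing over $f$, and then over the $K'q^{MB+x}$ triples $(j,z,\xi)$, gives

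$$\sum_{\text{good}}q^{-N\sigma-\ell b}\le NK'\,8^Nq^{MB+x}. \tag{15}$$

*c) Comparing the Sums.* For some good tuple, the ratio of its term in (13) to its term in (15) is at least the ratio of the right-hand sides. For this tuple,

$$m\le n\sigma+(\ell+1)b+\theta\big(3N+9+\log_2(NK')\big).$$

Let $\Psi(\rho)=n\rho+(\min(\rho,n)+1)(x-K'\rho)$.

If $b\ge0$, then $\sigma\le x/K'$, and (14) gives $n\sigma+(\ell+1)b\le\Psi(\sigma)+\theta x$.

If $b<0$, then (G1) gives $K'\sigma\le x+5\theta$. Hence $n\sigma+(\ell+1)b\le n\sigma\le\Psi(x/K')+3N\theta$.

Finally, $\Psi$ is decreasing for $\rho\ge n$, which proves (6). The integer $BR_B^\star(M)$ is an achievable signal length for infinitely many $q$, so the last assertion follows by letting $q\to\infty$. $\blacksquare$

## VI. Proof of Theorem 3

*a) Lower Bound.* Let $x=BR_B^\star(M)$. By Theorem 2, there are $\rho\in[0,n]$ and $b\ge0$ with

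$$x=K'\rho+b,\qquad m\le n\rho+(\rho+1)b. \tag{16}$$

The pair $(\min(\rho+1,n),\,bN/n)$ is feasible in (7). So $\Phi(m)\le xN/n+K'$, which is the bound with $\vartheta=1-1/N$.

In the middle range of (8), the bound with $\vartheta=1$ follows from

$$m\le(\rho+1)(n+b)\le\frac{(x+K'+n)^2}{4K'}.$$

In the first range there are two cases. If $K'(\rho+1)\le n$, then (16) gives $m\le nx/K'$, that is, $x\ge\Phi(m)$. Otherwise $x\ge K'\rho>n-K'\ge\Phi(m)-K'$.

*b) Upper Bound.* The assumption on $M$ says that $B\ge K'm/n$. In the first range of (8), unicast with $u=\lceil m/n\rceil$ sends at most $\Phi(m)+K'$ symbols.

In the other two ranges, set

$$\rho=\min\big\{n,\ \lceil\sqrt{m/K'}\,\rceil+1\big\},$$

so that $\rho^*\le\rho<\rho^*+2$. If $m\le\rho n$, the same unicast scheme sends at most $K'\rho\le\Phi(m)+2K'$ symbols.

Otherwise let $b_0=m/\rho-n\in(0,b^*]$. Apply Theorem 1 with $u=r=\rho+1$ and $b=\lfloor b_0\rfloor$. The signal length is at most $\Phi(m)+3K'+1$. The deficit is the integer

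$$n(\rho+1)+\rho b-1>m+n-\rho-1\ge m-1,$$

so it is at least $m$.

It remains to check (4). From $B\ge K'm/n$,

$$w\ge(K'-1)\rho-1+K'\rho b_0/n. \tag{17}$$

If $\rho=n$, this gives $w\ge K'b$, which is (i).

If $\rho<n$, then $m\le K'(\rho-1)^2$, so $n+b_0\le K'(\rho-1)$. It follows that $(K'-1)\rho-1\ge b_0+K'\ge b_0N/n$. Now (17) gives

$$w\ge b_0(N+K'\rho)/n.$$

If $K'(n-\rho)\le N$, then again $w\ge K'b$. Otherwise, using $N\ge K'$,

$$Nw\ge b_0(N+K'\rho)\ge K'rb,\qquad (N-r)w=(n-\rho)w\ge b_0\,\frac{N(n-\rho)+N\rho}{n}\ge Nb.$$

These two inequalities are (ii). $\blacksquare$

## VII. Example for $(K,K',N)=(30,9,101)$

Take $B=900$ and the corner point $M=101-100/9$, so that $m=10000$. The limiting load $1/9$ corresponds to $100$ symbols.

In Theorem 1, choose $u=r=34$ and $b=201$, so that $w=866$. Nine disjoint blocks of $201$ columns do not fit, so (i) fails. Condition (ii) holds, because $9\cdot34\cdot201\le101\cdot866$ and $34/101+201/866<1$. The deficit is $10032$.

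For large $q$, Theorem 2 requires $x+(x+91)^2/36\ge10000$, that is, $x\ge494$.

| Scheme or bound | Signal length |
|---|---|
| Privacy keys [4], queries included | at least 1009 |
| Unicast | 900 |
| Theorem 1 | 508 |
| Converse for all schemes | 494 |

## VIII. Conclusion

For large fields, $N\ge K'$ and the large-cache range of [4], the optimal signal length of private hotplug SLFR follows (8), up to $O(K')$ symbols and a factor $1-1/N$ in the last piece. The law does not depend on the number of offline users, and attaining it requires nonlinear placement in general. Closing the factor $1-1/N$ is left open, as is the tradeoff for smaller caches outside Corollaries 1 and 2.

## Appendix A: Proof of Lemma 1

Under (i), take the $\mathcal J_j$ to be disjoint coordinate blocks. Assume (ii).

Let $\mathcal G$ be the product of Grassmannians that parametrizes all choices of $(\mathcal R_j,\mathcal J_j)_{j\in[K']}$. Let $c$ be the least dimension, over $\mathcal G$, of the kernel of

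$$\bigoplus_j\mathcal R_j\otimes\mathcal J_j\to\mathbb K^N\otimes\mathbb K^w.$$

Suppose that $c>0$. Over the dense open set where $c$ is attained, the bilinear forms $\phi$ on $\mathbb K^N\times\mathbb K^w$ that vanish on every $\mathcal R_j\times\mathcal J_j$ form a vector bundle. Its total space is irreducible, of dimension $\dim\mathcal G+Nw-K'rb+c$.

Let $\mathcal U$ and $\mathcal U'$ be the left and right kernels of $\phi$. On a dense open subset of the bundle, the following quantities are constant:

$$k=\operatorname{rank}\phi,\qquad e=\dim(\mathcal R_j\cap\mathcal U),\qquad e'=\dim(\mathcal J_j\cap\mathcal U').$$

They do not depend on $j$, because the bundle is irreducible and invariant under permutations of the indices. Put

$$\kappa=N-k,\qquad \kappa'=w-k,\qquad r_0=r-e,\qquad b_0=b-e'.$$

The images of $\mathcal R_j$ and $\mathcal J_j$ modulo the kernels are orthogonal under a nondegenerate pairing of $k$-dimensional spaces. Hence $g=k-r_0-b_0\ge0$.

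Forms of rank $k$ make up a variety of dimension $Nw-\kappa\kappa'$. For a fixed form and each $j$, the two intersection conditions have codimensions $e(k-r_0)$ and $e'(k-b_0)$, and orthogonality adds $r_0b_0$. These three terms sum to $rb-ee'+(e+e')g$. Comparing with the dimension of the bundle gives

$$c\le K'ee'-\kappa\kappa'-K'(e+e')g.$$

On the other hand, all the spaces $(\mathcal R_j\cap\mathcal U)\otimes(\mathcal J_j\cap\mathcal U')$ lie in $\mathcal U\otimes\mathcal U'$, so $c\ge K'ee'-\kappa\kappa'$. Since $c>0$, we obtain

$$K'ee'>\kappa\kappa',\qquad e,e',\kappa,\kappa'>0,\qquad r_0+b_0=k. \tag{18}$$

If $k=0$, then (18) says $K'rb>Nw$, contrary to (ii). So $k>0$.

A general tuple $(\mathcal R_j)_j$ admits a $\kappa$-dimensional subspace that meets each $\mathcal R_j$ in dimension $e$. There is a $\kappa k$-dimensional family of $\kappa$-dimensional subspaces. For each of them, the condition on the tuple has codimension $K'e(k-r_0)=K'eb_0$. Thus $K'eb_0\le\kappa k$, and (18) gives $b_0/k<e'/\kappa'$. By symmetry, $r_0/k<e/\kappa$. Therefore

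$$\frac rN+\frac bw=\frac{r_0+e}{k+\kappa}+\frac{b_0+e'}{k+\kappa'}>\frac{r_0+b_0}{k}=1,$$

again contrary to (ii). Hence $c=0$. $\blacksquare$

## Appendix B: Proofs of Corollaries 1 and 2

*Corollary 1(a).* If $x<K'u$, then $\rho<u$ in (16), so $K'(\rho+1)\le n$. This gives $m\le nx/K'<nu$, a contradiction. Unicast attains $x=K'u$.

For the limit statements, apply Theorem 1 under (i), with $u=\lfloor\upsilon N\rfloor$ and $b=\lfloor\eta N\rfloor$ for fixed $\upsilon>0$ and $\eta\ge0$. It gives $\limsup R_B^\star\le(K'\upsilon+\eta)/\beta$ whenever

$$\upsilon+K'\eta<\beta,\qquad \upsilon+\eta\min(\upsilon,1)>\upsilon_0:=\beta(1-\mu). \tag{19}$$

*Corollary 1(b).* If $K'\upsilon_0\le1$, then $\Phi(m)/B\to K'(1-\mu)$. The claim follows from (3) and the lower bound of Theorem 3.

If $K'\upsilon_0>1$, take $\eta>0$ small and solve $\upsilon+\eta\min(\upsilon,1)=\upsilon_0$ for $\upsilon$. Then $\upsilon+K'\eta<\beta$, and

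$$K'\upsilon+\eta=K'\upsilon_0-\eta\big(K'\min(\upsilon,1)-1\big)<K'\upsilon_0.$$

A slight increase of $\upsilon$ gives (19) and keeps this inequality strict.

*Corollary 2.* Tian [14] proved that every scheme for single file retrieval with two users and $N\ge3$ files satisfies $3M+NR\ge2N$. This applies here once the local randomness is fixed. Together with Theorem 3, it gives the lower bound.

If $\mu\le(\beta-1)/(2\beta)$, take $(\upsilon,\eta)=((1-2\mu)\beta,\mu\beta)$. Here $\upsilon\ge1$, and the load is $2-3\mu$.

Otherwise take $(\upsilon,\eta)=\lim(\rho^*,b^*)/N$, whose load is $\lim\Phi(m)/B$. In the first two ranges of (8), $\upsilon+2\eta\le3\le\beta$. In the last range, $\upsilon+2\eta=2\upsilon_0-1\le\beta$.

Both choices satisfy (19) with weak inequalities. To make them strict, replace $(\upsilon,\eta)$ by $(\upsilon+\epsilon,\eta-2\epsilon/3)$ if $\eta>0$, and by $(\upsilon+\epsilon,0)$ if $\eta=0$. Then let $\epsilon\to0$. $\blacksquare$

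## Appendix C: Proof of Theorem 4

Fix the local randomness and the active set. Given $Z_j$, the library is uniform on a coset of a matrix space $\mathcal Z_j$ of dimension at least $m$. Let $a$ be the maximum of $\dim(d\mathcal Z_j)$ over active $j$ and all $d$, attained, say, by user $1$ and demand $d_1$. Then $m\le Na$. Put $L=\max(N,a)$.

*a) A Rank Estimate.* Let $E$ be uniform in a subspace $\mathcal Z\subseteq\mathcal Z_j$, and let $e$ be independent of $E$ and uniform in $\mathbb F_q^N$. We claim that

$$\Pr[eE=0]\le(N+1)\,q^{-\dim\mathcal Z/L}. \tag{20}$$

Choose a basis $v_1,\dots,v_N$ greedily, with $v_i$ minimizing $r_i=\dim(v_i\mathcal Z)$ outside the span of its predecessors. Set $r_0=0$. The $r_i$ are nondecreasing and at most $a$, so for $0\le i\le N$,

$$\dim\mathcal Z\le ir_i+(N-i)a\le L(r_i+N-i).$$

Group the vectors $e$ by the least $i$ with $e\in\operatorname{span}(v_1,\dots,v_i)$. This gives $\Pr[eE=0]\le\sum_{i=0}^Nq^{i-N-r_i}$, which proves (20).

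*b) Moments.* Define $\delta_j$ as in Section V, but as a fraction of all of $\mathbb F_q^N$. For a fixed signal $\xi$ and an integer $l\ge1$, the moment $\mathbb E[\delta_j(F,Z_j,\xi)^l]$ is the probability that $e_iF=\psi_j(\xi,Z_j,e_i)$ for $l$ independent uniform vectors $e_i$.

An inhomogeneous linear system has no more solutions than its homogeneous version. So this probability is at most $\Pr[e_1E=\dots=e_lE=0]$, with $E$ uniform in $\mathcal Z_j$. Each constraint lowers the dimension by at most $a\le L$. Applying (20) successively gives

$$\mathbb E[\delta_j(F,Z_j,\xi)^l]\le(N+1)^l\,q^{-lm/L+l(l-1)/2}. \tag{21}$$

*c) Covering the Demands.* Given $Z_1$, the vector $d_1F$ is uniform on $q^a$ values. So the expected number of signals from which user $1$ decodes $d_1F$ is at most $q^{x-a}$. For at least half of the libraries, this number is at most $2q^{x-a}$.

These signals must cover all demands of the other $K'-1$ active users. Put $\sigma=(x-a)/(K'-1)$. For each such library, some $\xi$ and some $j\ne1$ therefore have $\delta_j(F,Z_j,\xi)\ge\frac12q^{-\sigma}$. Summing (21) over $j$ and $\xi$ gives

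$$\tfrac12\big(\tfrac12q^{-\sigma}\big)^l\le K'q^x(N+1)^l\,q^{-lm/L+l(l-1)/2}.$$

With $y=x+\log_q(2K')$ and $l=\lceil\sqrt{2y}\,\rceil$, this yields

$$\sigma\ge m/L-\sqrt{2y}-\log_q(2N+2).$$

Finally, $x=a+(K'-1)\sigma$. The quantity $a+(K'-1)m/L$ is at least $K'm/N$ if $a\le N$, and at least $2\sqrt{(K'-1)m}$ if $a>N$. $\blacksquare$
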